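# Sharp Initialization Thresholds for Sparse Escape from the Origin in Wide Homogeneous Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar and Haupt (2025a) proved that gradient flow on a fixed homogeneous network leaves the origin along a limiting path as the initialization scale $\delta$ tends to zero, and that sparsity persists along this path. We determine how large $\delta$ may be when the width $m$ grows and the initial weights are Gaussian. For a sum of $m$ units of degree $L>2$, one unit follows the limiting path while the others are negligible if and only if $m\delta^L=o((\log m)^{L/2-1})$. The sparse description therefore remains valid beyond the mean-field scale $m\delta^L=1$. Above a critical multiple of the threshold, which we identify, training is lazy for all time. For fully connected networks with any number $H\ge2$ of hidden layers, we construct an example in which sparsity is lost one layer at a time. Each layer has an explicit critical exponent. On one side of it the layer collapses to one neuron, and on the other it keeps its random initial activations.

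## 1 Introduction

The scale of the initial weights strongly affects what a neural network learns. At large scale, training is lazy and the network acts as a kernel method (Jacot et al., 2018; Chizat et al., 2019). At small scale, the network learns features and its weights often become sparse.

Kumar and Haupt (2025a) gave a rigorous account of the second behavior for homogeneous networks with locally Lipschitz gradients. Suppose the weights first align with a second-order positive KKT point of the Neural Correlation Function (NCF). They then escape the origin along a path determined by that point, and the neurons that vanish at that point stay small until the first saddle. These theorems fix the network and take $\delta$ sufficiently small. We ask how far that hypothesis can be relaxed in a wide network.

As an illustration, train $\sum_{j=1}^m v_j(u_j^\top x)^2$ on one unit-norm input with label $1$, from independent $N(0,\delta^2)$ weights. Let
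$$\alpha=\lim_{m\to\infty}\frac{7\sqrt3}{2}\cdot\frac{m\delta^3}{\sqrt{2\log m}}.$$
Our results give three cases.

- If $\alpha=0$, one neuron fits the label along the Kumar–Haupt path.
- If $0<\alpha<1$, the neurons collectively fit a fraction $\alpha$ of the label while almost all of them barely move. One neuron then escapes and fits the rest.
- If $\alpha>1$, no neuron ever escapes.

**Our contributions.**

- **The exact range of the sparse limit.** Theorem 1 gives a necessary and sufficient condition on $(m,\delta)$ for the Kumar–Haupt limit. It holds for arbitrary data under their second-order condition.
- **The transition to lazy training.** Theorem 2 identifies the critical constant above which no neuron escapes. Theorem 3 describes the window below it when the label vector is an eigenvector of the tangent kernel.
- **A threshold for every layer.** Theorem 4 constructs deep networks whose hidden layers become sparse one by one, from the output downward, as $\delta$ decreases. The weights predicted by the fixed-width theory appear only beyond one further threshold.

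Theorem 4 is an example: it uses one training point and widely separated widths. For general labels in the intermediate window, we prove that some neuron grows by an unbounded factor, but not that exactly one reaches order one.

### 1.1 Related Works

The closest work is Kumar and Haupt (2025a), which builds on Kumar and Haupt (2024) and on the limiting-path method of Li et al. (2021). Kumar and Haupt (2025b) study later saddles. All of these fix the width. Bantzis et al. (2025) show that optimal escape directions of ReLU networks are closer to rank one in deeper layers. That is a property of the NCF and does not involve the initialization scale.

The idea that components race to leave the origin appears in Razin et al. (2021), Ge et al. (2021) and Kunin et al. (2025). Yarotsky et al. (2026b) order the components of a tensor model by the blow-up times of isolated flows and study the Gaussian extremes of those times. We use the same kind of clock. They send the scale to zero before the size grows, whereas the thresholds here require a joint limit.

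For two-layer ReLU networks, a mean-field regime (Mei et al., 2018; Chizat and Bach, 2018) separates lazy training from condensation (Luo et al., 2021). For higher-order tensor models with growing targets, formal expansions place a mean-field regime at $m\delta^L\asymp1$ (Yarotsky et al., 2026a). Glasgow et al. (2025, Section 5.3) observe that rare neurons can spoil mean-field approximations when the weights are unbounded. Our kernel estimates follow the usual lazy-training argument (Du et al., 2019; Chizat et al., 2019). Deleting neurons to gain independence is the standard cavity idea.

### 1.2 Organization

Section 2 gives the setup. Section 3 treats sums of homogeneous units, and Section 4 treats deep feed-forward networks. Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries and Problem Setup

All limits are as $m\to\infty$ with the data fixed. "With high probability" (w.h.p.) means with probability tending to one. Random $o(1)$ terms tend to zero in probability, uniformly over the times and indices under discussion. Positive constants $c,C$ do not depend on $m$.

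**Training setup.** The network is $\sum_{j=1}^m h(x;w_j)$ with $w_j\in\mathbb R^k$. Let $\mathbf h(u)\in\mathbb R^n$ list the outputs of one unit on the training inputs, and let $J(u)$ be its Jacobian. For labels $y$, gradient flow on the loss $\frac12\|r\|^2$ is
$$\dot w_j=J(w_j)^\top r,\qquad r=y-\sum_j\mathbf h(w_j),\qquad w_j(0)=\delta g_j,$$
where the $g_j$ are independent standard Gaussian vectors. The NCF of one unit is $\mathcal N(u)=y^\top\mathbf h(u)$, and $\mathcal N_*$ is its maximum on the unit sphere.

**Assumption 1.** The map $\mathbf h$ is positively homogeneous of degree $L>2$, $J$ is locally Lipschitz, $\mathbb E\,\mathbf h(g_1)=0$, and $\mathcal N_*>0$.

The conditions on $\mathbf h$ hold for $v\,\sigma(u^\top x)$ with $\sigma(z)=z^p$ or $\max(z,0)^p$ and integer $p\ge2$. They also hold when each unit is itself a fixed deep network with such an activation. Assumption 1 is in force throughout Section 3.

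**Assumption 2.** Every maximizer $u_*$ of $\mathcal N$ on the sphere is a second-order KKT point. That is, $\mathcal N$ is $C^2$ near $u_*$, and $b^\top\nabla^2\mathcal N(u_*)b<L\mathcal N_*$ for all unit vectors $b\perp u_*$.

There are then finitely many maximizers.

**The limiting path.** Let $\psi(t,w)$ be the gradient flow of a single unit started at $w$. Kumar and Haupt (2025a) show that
$$\psi\Big(t+\frac{\delta^{2-L}}{L(L-2)\mathcal N_*},\ \delta u_*\Big)$$
converges to a nonzero solution as $\delta\to0$. We write $p_\alpha(t)$ for the corresponding path when the labels are $(1-\alpha)y$, with $0\le\alpha<1$. It depends on $u_*$, and its time origin will not matter. Lemma 8 constructs it directly.

**The kernel and the scale parameter.** Let $K=\mathbb E[J(g_1)J(g_1)^\top]$. By continuity, $\ker K$ is orthogonal to the range of every $J(u)$, and hence to $\mathbf h(u)=J(u)u/L$. The component of $y$ in $\ker K$ does not affect training, so we discard it and assume $K\succ0$. Finally, set
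$$R=\sqrt{2\log m},\qquad \lambda_m=\frac{m\delta^L}{R^{L-2}}.$$
The largest unit initially has norm $(1+o(1))\delta R$.

## 3 Escape from the Origin in Wide Networks

### 3.1 The Range of the Sparse Limit

We say that *sparse escape with fraction $\alpha$* holds if there are a random index $j_*$, maximizer $u_*$ and time $T_m$ such that, for every fixed $\widetilde T$ and uniformly in $|t|\le\widetilde T$,
$$w_{j_*}(T_m+t)=p_\alpha(t)+o(1),\qquad \max_{j\ne j_*}\|w_j(T_m+t)\|=o(1),\qquad \sum_{j\ne j_*}\mathbf h(w_j(T_m+t))=\alpha y+o(1).$$
The case $\alpha=0$ is the conclusion of the fixed-width theory.

**Theorem 1.** *Suppose Assumption 2 holds and $\lambda_m\to\lambda\in[0,\infty]$. Sparse escape with fraction $0$ holds if and only if $\lambda=0$. In that case one can take*
$$T_m=(1+o(1))\frac{(\delta R)^{2-L}}{L(L-2)\mathcal N_*}.$$

The condition $\lambda_m\to0$ includes the mean-field scale $m\delta^L=1$. There the natural time variable is $\delta^{L-2}t$, and the escape occurs at a vanishing time of order $R^{2-L}$. A single unit thus lowers the loss by a constant before a typical unit has moved. Mean-field theorems that assume bounded initial weights or at most quadratic growth do not cover this setting.

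### 3.2 The Transition to Lazy Training

Consider one unit driven by the residual of kernel regression:
$$\frac{dv}{ds}=J(v)^\top e^{-sK}y.\tag{1}$$
Let $\rho_*$ be the infimum of $\|v(0)\|$ over solutions that are unbounded on their maximal forward interval, and put $\lambda_c=\rho_*^{2-L}$.

**Theorem 2.** *We have $0<\lambda_c<\infty$. Suppose $\lambda_m\to\lambda$.*

1. *If $\lambda\in(\lambda_c,\infty]$, then w.h.p. $\sup_{t\ge0}\max_j\|w_j(t)\|\le C\delta R$ and $r(t)\to0$ as $t\to\infty$. The tangent kernel equals $m\delta^{2L-2}(K+o(1))$ at all times.*
2. *If $\lambda\in(0,\lambda_c)$, then $\sup_{t\ge0}\max_j\|w_j(t)\|/(\delta R)\to\infty$ in probability.*

**Theorem 3.** *Suppose Assumption 2 holds and $Ky=\mu y$. Then*
$$\lambda_c=L(L-2)\mathcal N_*/\mu.$$
*If $\lambda_m\to\lambda<\lambda_c$, sparse escape holds with fraction $\alpha=\lambda/\lambda_c$.*

**Example.** For the network in the introduction, $L=3$, $\mathcal N_*=2/(3\sqrt3)$ and $K=3+4=7$. The two maximizers are nondegenerate, and $\lambda_c=2/(7\sqrt3)$.

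### 3.3 Proof Outline

An isolated unit of norm $\delta R$ blows up in time of order $(\delta R)^{2-L}$. In that time, a typical unit moves by a relative amount $R^{2-L}$, while the units together change the output by an amount of order $\lambda_m$. This identifies the threshold.

The main difficulty is to show that only one unit escapes. The leading blow-up times are very close, and all units interact through the residual. We delete the large units and drive them by the residual of the remaining network, which is independent of them. We then prove a gap between their blow-up times and show that restoring them causes an error much smaller than this gap.

## 4 Implications for Deep Feed-Forward Networks

Let $\sigma(z)=\max(z,0)^p$ for an integer $p\ge2$. Consider $H\ge2$ hidden layers,
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),$$
with scalar output $z_{H+1}$. The degree is $L=1+p+\dots+p^H$. The widths are
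$$m_l=\lceil m^{\omega_l}\rceil,\qquad \omega_1=1,\qquad \omega_l\ge30p\,\omega_{l+1}>0\quad(l<H).$$
We train all weights by gradient flow with square loss on one example $(x,1)$, where $\|x\|=1$. The initial entries are independent $N(0,\delta^2)$ with $\delta=m^{-\gamma}$. Define
$$\gamma_l=\frac1{2L}\Big(\sum_{i=1}^lp^{H-i}\omega_i+\omega_l\sum_{i=l}^Hp^{H-i}\Big)\quad(l\le H),\qquad \gamma_{H+1}=\frac1{2L}\sum_{i=1}^Hp^{H-i}\omega_i.$$
Then $\gamma_{H+1}<\gamma_H<\dots<\gamma_1<1/2$. The condition $\gamma>\gamma_{H+1}$ makes the initial output vanish.

A *balanced path* has one active neuron $j_l$ in each hidden layer. Its nonzero weights are $W_1[j_1,:]=c_1x^\top$ and $W_l[j_l,j_{l-1}]=c_l$, where $j_{H+1}=1$, $c_l>0$, $c_l^2=pc_{l+1}^2$, and the output is $1$. Its direction is a KKT point of the NCF, and it is the endpoint of the limiting path in that direction.

**Theorem 4.** *Fix $\gamma>\gamma_{H+1}$. W.h.p. gradient flow converges to weights $W^\infty$ of zero loss. Let $h_l^0$ and $h_l^\infty$ be the initial and final activations.*

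1. *If $\gamma<\gamma_l$, layer $l$ is frozen: $\|h_l^\infty-h_l^0\|/\|h_l^0\|=o(1)$.*
2. *If $\gamma>\gamma_l$, layer $l$ collapses to one neuron: $\big\|h_l^\infty/\|h_l^\infty\|-e_{j_l}\big\|=o(1)$ for some $j_l$.*
3. *If $\gamma>1/2$, then $W^\infty$ is entrywise within $o(1)$ of a balanced path. If $\gamma<1/2$, it is not: the largest entry of $W_1^\infty$ in absolute value is $o(1)$.*

For $\gamma_l<\gamma<\gamma_{l-1}$, the trained network therefore has one dominant neuron in each of the layers $l,\dots,H$, on top of $l-1$ layers of random features. For $H=p=2$, the thresholds are $\gamma_2=(1+\omega_2)/7$, $\gamma_1=5/14$ and $1/2$.

The proof runs one race per layer. Once the layers above $l$ have collapsed, layer $l$ is driven through a single neuron and behaves like a two-layer network. Its race ends when the output is about $\delta^Lm^{L\gamma_l}$. The layer collapses if this happens before the label is fitted.

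## 5 Conclusion and Future Directions

For wide sums of homogeneous units, the limiting path of Kumar and Haupt remains correct exactly up to the scale $m\delta^L\asymp(\log m)^{L/2-1}$. Lazy training begins at a constant multiple of that scale. In deep networks, each layer can have its own threshold.

It remains to treat general labels in the window $0<\lambda<\lambda_c$, and deep networks with more data or comparable widths. When the widths are comparable, all layers race on the same time scale, and our argument does not determine their order.

## Appendix A. Key Lemmata

Put $\varepsilon=\delta R$, $u_j=w_j/\varepsilon$, $\tau=\varepsilon^{L-2}t$ and $\nu=L(L-2)$. Then $\varepsilon^L=\lambda_mR^{2L-2}/m$ and $u_j(0)=g_j/R$. With primes denoting $d/d\tau$,
$$u_j'=J(u_j)^\top r,\qquad r'=-\lambda_m\widehat Kr,\qquad \widehat K=\frac1m\sum_jJ(Ru_j)J(Ru_j)^\top.\tag{2}$$
The norm of $r$ is nonincreasing. By Chebyshev's inequality, $r(0)=y+O_P(\lambda_mR^{L-2}m^{-1/2})$.

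In the coordinates $q=\|u\|^{2-L}$ and $\theta=u/\|u\|$, Euler's identity gives
$$q'=-\nu\,r^\top\mathbf h(\theta),\qquad \theta'=q^{-1}X_r(\theta),\qquad X_r(\theta)=(I-\theta\theta^\top)J(\theta)^\top r.\tag{3}$$
On the ball of radius $\rho$, $J$ is bounded by $C\rho^{L-1}$ and is $C\rho^{L-2}$-Lipschitz.

For fixed $\beta>0$, we have $\mathbb P(\|g_1\|>\beta R)=m^{-\beta^2+o(1)}$. Also, $g_1/R$ falls in any given nonempty open subset of the unit ball with probability at least $m^{-1+c}$. Hence $\max_j\|u_j(0)\|\to1$, and each such subset contains some $u_j(0)$ w.h.p.

**Lemma 5 (the kernel is constant).** *Fix $S,C_0$. Let the units be driven by any function $r$ with $\int_0^\tau\|r\|\le S$. Let $\mathcal I$ contain every $j$ with $\|g_j\|\le R/2$, and suppose $\|u_j(\tau)\|\le R^{C_0}$ for $j\in\mathcal I$. Then the sum in (2), restricted to $\mathcal I$, equals $K+o(1)$, uniformly in $r,\tau,\mathcal I$.*

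*Proof.* Choose $\beta\le1/2$ with $\beta^{L-2}S$ small. By (3), a unit with $\|u_j(0)\|\le\beta$ at most doubles its norm. Thus
$$\|Ru_j(\tau)-g_j\|\le CR^{2-L}\|g_j\|^{L-1}.$$
These units change $\widehat K$ by at most $CR^{2-L}m^{-1}\sum_j\|g_j\|^{3L-4}=o(1)$. There are at most $m^{1-c}$ other units w.h.p., and those in $\mathcal I$ contribute $o(1)$ both initially and at time $\tau$. The law of large numbers finishes the proof. ∎

**Lemma 6 (no near ties).** *Let $g_1,\dots,g_M$ be independent standard Gaussians in a fixed dimension, possibly all conditioned to lie outside a centered ball. Let $T$ be a Borel function with values in $[0,\infty]$, finite on a Borel set $A\subset\{\|g\|\le2R\}$. Suppose $\beta>0$ and*
$$T(e^\kappa g)\le T(g)-\beta\kappa\qquad(g\in A,\ 0\le\kappa\le R^{-2}).$$
*The probability that $\min_iT(g_i)$ is attained in $A$ and that another index comes within $\beta R^{-3}$ of it is $O(1/R)$.*

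*Proof.* Let $A_t=\{g\in A:t-\beta R^{-3}\le T(g)\le t\}$. For $0<\kappa\le R^{-2}$, comparing densities gives $\mathbb P(A_t)\le C\,\mathbb P(e^\kappa A_t)$. Also $e^\kappa A_t\subset\{T<t\}$. A given point belongs to $e^\kappa A_t$ only for $\kappa$ in a set of diameter at most $R^{-3}$. Integrating over $\kappa$ yields
$$R^{-2}\,\mathbb P(A_t)\le CR^{-3}\,\mathbb P(T<t).$$
Apply this to $g_i$, conditionally on the other points, with $t=\min_{j\ne i}T(g_j)$. Sum over $i$. The events that $i$ is the strict minimizer are disjoint. ∎

The next two lemmata use Assumption 2. A *cap* is a small closed spherical ball around a maximizer $u_*$.

**Lemma 7 (contraction).** *There is $c>0$ such that, on every sufficiently small cap and for $r$ sufficiently close to $y$,*
$$\langle X_r(\theta)-X_r(\tilde\theta),\theta-\tilde\theta\rangle\le-c\|\theta-\tilde\theta\|^2,\qquad r^\top\mathbf h(\theta)\ge c.$$
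*Solutions of $d\theta/ds=X_{r(s)}(\theta)$ that start in the cap stay there and satisfy*
$$\tfrac d{ds}\|\theta-u_*\|\le-c\|\theta-u_*\|+C\|r-y\|.\tag{4}$$

*Proof.* The field $X_y$ is $C^1$ near $u_*$ and vanishes there. Its derivative on $u_*^\perp$ is $\nabla^2\mathcal N(u_*)-L\mathcal N_*I$, which is negative definite. Chords of a small cap are nearly orthogonal to $u_*$, so the first inequality holds for $r=y$. The difference $X_r-X_y$ has supremum and Lipschitz constant $O(\|r-y\|)$. This gives the first inequality for nearby $r$, then (4), and hence invariance. The second inequality follows by continuity. ∎

**Lemma 8 (escape of one unit).** *Fix $\alpha\in[0,1)$, a sufficiently small cap, and then a sufficiently small $\eta>0$. Suppose*
$$\dot w=J(w)^\top\big((1-\alpha)y+e_m(t)-\mathbf h(w)\big),$$
*where $\sup_t\|e_m(t)\|\to0$, $0<\|w(0)\|\to0$, and the direction of $w(0)$ is in the cap. Then $\|w\|$ reaches $\eta$ at a time $t_m\le C\|w(0)\|^{2-L}$. Moreover, $w(t_m+\cdot)\to p_\alpha$ locally uniformly, and $p_\alpha(t)\to0$ as $t\to-\infty$.*

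*Proof.* While $\|w\|\le\eta$, Lemma 7 keeps the direction in the cap and gives $-C\le\frac d{dt}\|w\|^{2-L}\le-c$. This proves the bound on $t_m$ and shows that $t_m\to\infty$. With $\ell=\log\|w\|$ as the independent variable,
$$\frac{d\theta}{d\ell}=\frac{X_r(\theta)}{L\,r^\top\mathbf h(\theta)}+o(1),\qquad r=(1-\alpha)y-e^{L\ell}\mathbf h(\theta).$$
For small $\eta$, the numerator is contracting in $\theta$ and small on the cap. The denominator is Lipschitz and bounded above and below. The quotient is therefore uniformly contracting.

The initial value of $\ell$ tends to $-\infty$, so any two such solutions differ by $o(1)$ when $\ell=\log\eta$. Thus $w(t_m)$ has a limit that depends on neither the perturbation nor the starting point. Continuous dependence gives a limiting solution on every bounded time interval. It exists forward in time by the energy inequality, and for $t<0$ it satisfies $\|p_\alpha(t)\|^{2-L}\ge c|t|$. Taking $e_m=0$ and $w(0)=\delta u_*$ identifies it with the path of Section 2. ∎

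## Appendix B. Proofs Omitted from Section 3

**Proof of Theorem 2.** Along (1), $|dq/ds|\le C\|e^{-sK}y\|$, which is integrable. Hence $\rho_*>0$.

Now start (1) at $\rho u_*$, where $u_*$ is a maximizer. By (3), the motion of $\theta$ can only increase $(e^{-sK}y)^\top\mathbf h(\theta)$, so this quantity has derivative at least $-C$. It remains above $\mathcal N_*/2$ for a time independent of $\rho$. For large $\rho$, $q$ reaches zero within that time. Hence $\rho_*<\infty$.

Suppose $0<\lambda<\infty$. Put $s=\lambda_m\tau$, $v_j=\lambda_m^{-1/(L-2)}u_j$ and $\rho=\lambda^{-1/(L-2)}$. Then
$$dv_j/ds=J(v_j)^\top r,\qquad dr/ds=-\widehat Kr.$$
For $B>\rho$, let $s_B$ be the first time at which $\max_j\|v_j\|=B$. Let $\mu_0$ be the smallest eigenvalue of $K$.

As long as $s<s_B$ and $\int_0^s\|r\|\le4\|y\|/\mu_0$, Lemma 5 gives $\widehat K=K+o(1)$. Then $\|r(s)\|\le\|r(0)\|e^{-\mu_0s/2}$, so the integral bound is never attained. By Duhamel's formula,
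$$\int_0^{s_B}\|r(s)-e^{-sK}y\|\,ds=o(1).$$
Grönwall's inequality, whose coefficient is integrable here, shows that before $s_B$ every $v_j$ is within $o(1)$ of the solution of (1) with the same initial value.

If $\lambda>\lambda_c$, choose $\rho'\in(\rho,\rho_*)$. The same Grönwall estimate shows that solutions of (1) starting near a bounded solution stay near it forever. By compactness, all solutions from the closed ball of radius $\rho'$ share a bound $B-1$. Thus $s_B=\infty$ w.h.p., which proves part 1 for finite $\lambda$.

If $\lambda<\lambda_c$, fix any $B>\rho$. The initial values of norm less than $\rho$ whose solutions exceed $B+1$ form a nonempty open set. It contains some $v_j(0)$ w.h.p., so $s_B<\infty$. This proves part 2.

Finally, let $\lambda=\infty$. While $\widehat K\succeq K/2$, we have $\int\|r\|\,d\tau\le C\|r(0)\|/\lambda_m=o(1)$. Every $u_j$ then moves by $o(1)$, and Lemma 5 keeps $\widehat K=K+o(1)$ for all time. ∎

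**Proof of necessity in Theorem 1.** If $\lambda=\infty$, the two largest units both have norm $(1+o(1))\delta R$ forever. This rules out sparse escape.

If $0<\lambda<\infty$, then (3) gives $\tau_0>0$ such that all $\|u_j\|\le2$ on $[0,\tau_0]$. All $w_j$ are $o(1)$ on that interval. By Lemma 5, $r(\tau_0)=e^{-\lambda\tau_0K}y+o(1)$, so $\|r(\tau_0)\|\le\|y\|-c$.

Choose $t$ so negative that $\|\mathbf h(p_0(t))\|<c/2$ for every maximizer. Since $p_0(t)\ne0$, sparse escape with fraction $0$ would place $T_m+t$ after the rescaled time $\tau_0$. At that time it would give $\|r\|\ge\|y\|-c/2-o(1)$, contradicting the monotonicity of $\|r\|$. ∎

**Proof of Theorem 3 and of sufficiency in Theorem 1.** If $Ky=\mu y$, equation (1) is the flow of $\nabla\mathcal N$ run for total time $1/\mu$. By (3), the smallest blow-up time of that flow from norm $\rho$ is $\rho^{2-L}/(\nu\mathcal N_*)$. This gives the formula for $\lambda_c$.

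For Theorem 1, set $\mu=\alpha=0$. In both cases $e^{-\lambda\tau K}y=e^{-\lambda\mu\tau}y$. Introduce the clock
$$\phi=\int_0^\tau e^{-\lambda\mu s}\,ds,\qquad \phi_*=\frac1{\nu\mathcal N_*}.$$
It reaches $\phi_*$ at a finite $\tau$, at which $e^{-\lambda\mu\tau}=1-\alpha$. Fix $\phi_+\in(\phi_*,2^{L-2}\phi_*)$ that is also reached at a finite $\tau$. The two clocks are comparable on $[0,\phi_+]$.

*Step 1: delete the large units.* Let $I=\{j:\|g_j\|>R/2\}$, so that $|I|\le m^{4/5}$ w.h.p. Train the network without these units. Call its units $\bar u_j$, and write its residual as $\bar r=e^{-\lambda\mu\tau}(y+e(\phi))$.

Each remaining unit has $q(0)\ge2^{L-2}$. While $e$ is small, (3) and the choice of $\phi_+$ give $q\ge cq(0)$, that is,
$$\|\bar u_j\|\le C\|u_j(0)\|\qquad(j\notin I).\tag{5}$$
While (5) holds, Lemma 5 and (2) give $\|e\|+\|de/d\phi\|=o(1)$. By continuity, both bounds hold on $[0,\phi_+]$. Extend $e$ as a constant afterward.

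*Step 2: separate the blow-up times.* Let $T(g)$ be the blow-up time of the test unit
$$d\bar u/d\phi=J(\bar u)^\top(y+e(\phi)),\qquad \bar u(0)=g/R.$$
For $j\in I$, write $\bar u_j$ and $T_j$ for the solution and time obtained from $g_j$.

If the initial direction is in a cap, Lemma 7 and (3) give
$$c(T_j-\phi)\le q_j(\phi)\le C(T_j-\phi).\tag{6}$$
Every $q_j(0)$ is at least $1-o(1)$, so $T_j\ge\phi_*-o(1)$. Every fixed neighborhood of a maximizer contains some $u_j(0)$ w.h.p., and such a unit stays close to that direction by (4). Hence $T_*:=\min_{j\in I}T_j=\phi_*+o(1)$.

If the initial direction is outside all caps, then $\mathcal N(\theta)\le\mathcal N_*-c$ on an initial interval of fixed length, because $\theta$ has bounded speed while $q\ge1/2$. Integrating (3) gives
$$q_j(\phi)\ge c\qquad(\phi\le T_*).\tag{7}$$
In particular, the minimizing index $j_*$ starts in a cap.

Next compare the test units from $g$ and $e^\kappa g$. Here $R/2\le\|g\|\le2R$, the direction of $g$ is in a cap, and $0\le\kappa\le R^{-2}$. Parametrize each solution by $s$, with
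$$\frac{d\phi}{ds}=q,\qquad \frac{d\log q}{ds}=-\nu(y+e(\phi))^\top\mathbf h(\theta),\qquad \frac{d\theta}{ds}=X_{y+e(\phi)}(\theta).$$
Both satisfy $ce^{-Cs}\le q\le Ce^{-cs}$. Let $\Delta$ denote the second solution minus the first at equal $s$, and let $D=\sup_s|\Delta\phi|<\infty$.

Since $e$ is $o(1)$-Lipschitz, Lemma 7 gives $\|\Delta\theta\|\le o(1)D$. Therefore
$$|\Delta\log q+(L-2)\kappa|\le o(1)Ds.$$
Write $\Delta q=\tilde q\,\Delta\log q$, with $\tilde q$ between the two values of $q$. Integration gives
$$\Delta\phi(s)=-(L-2)\kappa\int_0^s\tilde q+o(1)D.$$
It follows that $D\le C\kappa$, and then that $T(e^\kappa g)\le T(g)-c\kappa$.

Conditionally on $I$ and $(g_j)_{j\notin I}$, the function $T$ is fixed. The deleted $g_j$ are independent Gaussians conditioned to lie outside a ball. Lemma 6 now gives, w.h.p.,
$$T_j\ge T_*+cR^{-3}\qquad(j\in I,\ j\ne j_*).\tag{8}$$

*Step 3: restore the large units.* Put $\phi_1=T_*-R^{-4}$. Work on the largest initial part of $[0,\phi_1]$ on which $\|r-\bar r\|\le m^{-1/7}$ and $\|u_j-\bar u_j\|\le1$ for $j\in I$.

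By (6) and (7), the units in $I$ have norm at most $R^C$. Their total output is at most $\varepsilon^Lm^{4/5}R^C\le m^{-1/6}$.

For $j\notin I$, the bound (5) holds for $u_j$ too, and Grönwall's inequality gives
$$\|u_j-\bar u_j\|\le C\|u_j(0)\|^{L-1}\int_0^\phi\|r-\bar r\|.$$
Since $\varepsilon^L\sum_j\|u_j(0)\|^{2L-2}=\lambda_mm^{-1}\sum_j\|g_j\|^{2L-2}\le C$, we obtain
$$\|r-\bar r\|\le m^{-1/6}+C\int_0^\phi\|r-\bar r\|.$$
Hence $\|r-\bar r\|\le Cm^{-1/6}$.

For $j\in I$, the vector field near $\bar u_j$ has Lipschitz constant at most $C/(T_*-\phi)$. Its integral up to $\phi_1$ is $O(\log R)$, so $\|u_j-\bar u_j\|\le R^Cm^{-1/6}$. Both working bounds are improved, and they therefore hold up to $\phi_1$.

*Step 4: the escape.* At $\phi_1$, unit $j_*$ has $q\asymp R^{-4}$, so $w_{j_*}=o(1)$. By (4), its direction is $u_*+o(1)$. Every other unit has $q\ge cR^{-3}$ by (5)–(8), and their total output is $\alpha y+o(1)$.

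Consider the next $\tau$-interval of length $R^{-7/2}$. Since $|q'|\le C$, the other units keep $q\ge cR^{-3}/2$. Their weights are thus at most $\varepsilon R^C=o(1)$. By Lemma 5, their total output changes by $O(R^{-7/2})$.

On this interval, $w_{j_*}$ satisfies the equation of Lemma 8. The escape and the following $\widetilde T$ units of time occupy a $\tau$-interval of length $O(R^{-4})+\widetilde T\varepsilon^{L-2}=o(R^{-7/2})$. Lemma 8 proves sparse escape. When $\lambda=0$ we have $\phi=\tau$, which gives the formula for $T_m$. ∎

## Appendix C. Proof Omitted from Section 4

In this appendix, $A\lesssim B$ means $A\le(\log m)^CB$ w.h.p., and $A\approx B$ means that both $A\lesssim B$ and $B\lesssim A$. The symbol $\widetilde O$ hides the same factors. We set $m_{H+1}=1$.

Only the component $W_1x$ of the first layer changes, so we take $x=1\in\mathbb R$. Let $F(U)$ be the output at weights $U$, and solve
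$$\dot U=\nabla F(U),\qquad U(0)=G,$$
where $G$ has standard Gaussian entries. If $\delta^LF(G)<1$, training is a time change of $\delta U$. It converges to the first point at which $F(U)=\delta^{-L}$, provided that this point exists. It therefore suffices to follow this one orbit, along which $F$ increases.

Let $b_l=\partial F/\partial z_l$ and $\Theta_l=(\partial z_l/\partial U)(\partial z_l/\partial U)^\top$. Then
$$\dot U_l=b_lh_{l-1}^\top,\qquad b_l=\sigma'(z_l)\odot U_{l+1}^\top b_{l+1},\qquad \dot z_l=\Theta_lb_l,\qquad \|\dot U_{\le l}\|_F^2=b_l^\top\Theta_lb_l.\tag{9}$$
Put $\chi_l=\|h_l(G)\|$ and $\zeta_l=z_l/\chi_{l-1}$. We ignore the exponentially unlikely event that some $\chi_l$ vanishes. Conditionally on the lower layers, $\zeta_l(G)$ is standard Gaussian, so $\chi_l\approx\sqrt{m_l}\,\chi_{l-1}^p$. With $S_l=\sum_{i=l+1}^Hp^{H-i}$, this gives
$$\Lambda_l:=m^{L\gamma_l}\approx(m_l\chi_{l-1}^p)^{p^{H-l}}m_l^{S_l/2},\qquad |F(G)|\lesssim m^{L\gamma_{H+1}}.\tag{10}$$

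### C.1 Three Lemmata

Let $\mathcal B_l=\{U:\|U_{\le l}-G_{\le l}\|_F\le m_l^4\}$. These sets are convex, and $\mathcal B_{l+1}\subset\mathcal B_l$.

**Lemma 9 (lower layers).** *There are constants $\theta_l\ge1$ such that, w.h.p., for $2\le l\le H$ and all $U\in\mathcal B_l$,*
$$\Theta_l=\chi_{l-1}^2(\theta_lI+E_l),\qquad \|E_l\|\le m_{l-1}^{-1/3},\qquad \|h_{l-1}(U)-h_{l-1}(G)\|\le m_{l-1}^{-1/3}\chi_{l-1}.$$
*For $l=1$, the first identity holds everywhere with $\theta_1=1$ and $E_1=0$.*

*Proof.* We pass from $l$ to $l+1$. Write $M=m_l$, $k=m_{l+1}$ and $V=U_{l+1}\operatorname{diag}\sigma'(\zeta_l)$. The chain rule gives
$$\chi_{l-1}^{-2p}\Theta_{l+1}=\|\sigma(\zeta_l)\|^2I+V(\theta_lI+E_l)V^\top.\tag{11}$$
Let $c_0=\mathbb E\sigma(g)^2$ and $c_1=\mathbb E\sigma'(g)^2$ for $g\sim N(0,1)$. At $G$, Chebyshev's inequality gives
$$\big|\|\sigma(\zeta_l)\|^2-c_0M\big|\lesssim\sqrt M,\qquad \|VV^\top-c_1MI\|_F\lesssim k\sqrt M.$$
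On $\mathcal B_{l+1}$, the bound on $\Theta_l$ gives $\|\zeta_l(U)-\zeta_l(G)\|\le Ck^4$. Initial coordinates are $\lesssim1$, and columns of $G_{l+1}$ have norm $\lesssim\sqrt k$. Thus $\sigma(\zeta_l)$ and $V$ change by $\lesssim k^{4p}$, in Euclidean and Frobenius norm respectively. Since $k^{4p}M^{-1/2}\le CM^{-11/30}$, the claims follow with $\theta_{l+1}=1+\theta_lc_1/c_0$. ∎

Given indices $j_l,\dots,j_H$, put $s_i=U_i[j_i,j_{i-1}]$ for $i>l$. Let $P_i$ be $U_i$ with that entry set to zero. For a vector in layer $l$, the superscript $\perp$ removes coordinate $j_l$. The network is *$\epsilon$-aligned from layer $l$* if $z_{l,j_l}$ and all these $s_i$ are positive, and
$$\|z_l^\perp\|\le\epsilon z_{l,j_l},\qquad \|P_i\|_F\le\epsilon s_i\quad(i>l).$$

**Lemma 10 (upper layers).** *Suppose the network is $\epsilon$-aligned from layer $l$, with $\epsilon$ small. Then $h_i/\|h_i\|=e_{j_i}+O(\epsilon)$ for $l\le i\le H$. Up to factors $1+O(\epsilon)$,*
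$$F=z_{l,j_l}^{p^{H+1-l}}\prod_{i>l}s_i^{p^{H+1-i}},\qquad b_{l,j_l}=\frac{p^{H+1-l}F}{z_{l,j_l}},\qquad \dot s_i=\frac{p^{H+1-i}F}{s_i}.$$
*Moreover, $\|b_l^\perp\|\le C\epsilon^2b_{l,j_l}$ and $\|\dot P_i\|_F\le C\epsilon^2\dot s_i$. The constants do not depend on the widths.*

*Proof.* By homogeneity in $z_l$ and in each upper matrix, assume $z_{l,j_l}=s_i=1$. Since $\|\sigma(v)\|\le\|v\|^p$, forward induction gives $z_i=e_{j_i}+O(\epsilon)$ and $\|h_i^\perp\|=O(\epsilon^p)$. Backward induction in (9) gives $b_{i,j_i}=p^{H+1-i}(1+O(\epsilon))$ and $\|b_i^\perp\|=O(\epsilon^{p-1}\cdot\epsilon)$. Now use $\dot U_i=b_ih_{i-1}^\top$ and $p\ge2$. ∎

**Lemma 11 (one race).** *Fix $\theta\ge1$ and $M=m_l$. Start $M$ copies of*
$$\bar a'=\sigma(\bar\zeta),\qquad \bar\zeta'=\theta\bar a\,\sigma'(\bar\zeta)\tag{12}$$
*from independent standard Gaussian pairs. Let $*$ be the index with the smallest blow-up time $T_*$. Put $\tau_1=T_*-R^{-p-3}$ and $\tau_2=T_*+R^{-p-5/2}$. W.h.p.:*

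1. *$cR^{1-p}\le T_*\le CR^{1-p}$.*
2. *On $[0,\tau_2]$ for $i\ne*$, and on $[0,\tau_1]$ for $i=*$, the norm $\varrho_i$ of pair $i$ satisfies $\varrho_i\lesssim1$ and $\int(1+\varrho_i)^{p-1}\le C\log R$.*
3. *At $\tau_1$, $\bar a_*\ge cR^{(p+3)/(p-1)}$ and $\bar\zeta_*=(1+o(1))\sqrt{p\theta}\,\bar a_*$.*

*Proof.* Pairs with $\bar\zeta\le0$ are stationary. For the others, $\bar\zeta$ stays positive, $\bar a$ increases, and $\bar\zeta^2-p\theta\bar a^2$ is conserved.

The remaining time to blow-up is always at least $c\varrho^{1-p}$. All initial norms are at most $2R$ w.h.p. Hence, once $\varrho\ge CR$, both coordinates are positive and comparable, and the remaining time is at most $C\varrho^{1-p}$. Therefore
$$\varrho_i(\tau)^{p-1}\le C\big(R^{p-1}+(T_i-\tau)^{-1}\big).$$
Some pair starts in $[cR,2cR]^2$ w.h.p., which gives part 1.

The blow-up time is homogeneous of degree $1-p$. Lemma 6, with $\beta=cR^{1-p}$, gives $T_i-T_*\ge cR^{-p-2}$ for $i\ne*$. Part 2 follows from the displayed bound. Part 3 follows from the lower bound on the remaining time and the conserved quantity. ∎

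### C.2 The Induction over Layers

We construct stages $l=H,\dots,1$. Stage $l$ starts at time $t_{l+1}$, with $t_{H+1}=0$. For $l\ge2$, it ends at a time $t_l$ with the following property.

> **(I$_l$)** At $t_l$, we have $\zeta_{l,j_l}=m_l^3$ and $\|\zeta_l^\perp\|\le m_l$. For $i>l$, we have $s_i\approx m_l^3$ and $\|P_i\|_F\le m_l$. The path length of $U_{\le l}$ on $[0,t_l]$ is $\lesssim m_l^3$. The index $j_l$ is a function of $\zeta_l(G)$, $G_{>l}$ and auxiliary independent variables.

Fix $l$, and assume (I$_{l+1}$) if $l<H$. Write
$$M=m_l,\quad k=m_{l+1},\quad j=j_{l+1},\quad \zeta=\zeta_l,\quad \theta=\theta_l,\quad E=E_l.$$
From here on, $\zeta_i$ denotes a coordinate of $\zeta$. Let $a^\top$ be row $j$ of $U_{l+1}$. Let $B$ be the matrix of its other rows, with columns $B_i$. When $l=H$ there are no other rows and no upper layers. In that case, omit the alignment conditions and all terms involving $B$, $\xi$ or negative powers of $k$.

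*Step 1: layer $l$ enters its stage almost unchanged.* Suppose $l<H$. Before $t_{l+1}$, the orbit is in $\mathcal B_{l+1}$. Thus $\|\dot U_{l+1}\|_F\approx\|b_{l+1}\|\chi_{l-1}^p\sqrt M$, and the length bound gives
$$\int_0^{t_{l+1}}\|b_{l+1}\|\chi_{l-1}^p\,dt\lesssim k^3M^{-1/2}.$$
The coordinates of $\zeta$ and the columns of $U_{l+1}$ are $\lesssim k^3$. By (9), each has speed $\lesssim k^{3p}\|b_{l+1}\|\chi_{l-1}^p$. Each therefore moves by $\lesssim k^{3p+3}M^{-1/2}\lesssim M^{-1/3}$.

The row index $j$ depends on $G_{l+1}$. To remove this dependence, let $\hat h=h_l(G)/\chi_l$, take a new standard Gaussian vector $\eta$, and put
$$\widetilde G=G_{l+1}(I-\hat h\hat h^\top)+\eta\hat h^\top.$$
This matrix is standard Gaussian. The variables $\widetilde G$, $G_{l+1}\hat h$, $G_{\le l}$ and $G_{>l+1}$ are independent. By (I$_{l+1}$), $j$ is independent of $(\widetilde G,\zeta(G))$. Since $\|\hat h\|_\infty\lesssim M^{-1/2}$, corresponding columns of $\widetilde G$ and $G_{l+1}$ differ by $\lesssim\sqrt{k/M}$. For $l=H$, take $\widetilde G=G_{H+1}$.

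Apply Lemma 11 to the pairs $(\widetilde G[j,i],\zeta_i(G))$, and set $j_l=*$. The other rows $\bar B$ of $\widetilde G$ are independent of these pairs, and $\|\bar B\|\le C\sqrt M$ w.h.p.

*Step 2: the race.* Write $b_{l+1}=b_{l+1,j}(e_j+\xi)$ with $\xi\perp e_j$. Use the clock $d\tau=b_{l+1,j}\chi_{l-1}^p\,dt$, started at $t_{l+1}$. By (9),
$$a'=\sigma(\zeta),\qquad B_i'=\xi a_i',\qquad \zeta'=(\theta I+E)v,\qquad v=(a+B^\top\xi)\odot\sigma'(\zeta).\tag{13}$$
Let $\varrho=\|(a_*,\zeta_*)\|$. Consider the largest initial part of $[0,\tau_2]$ on which the following hold.

- (a) $U\in\mathcal B_l$, and the network is $k^{-1}$-aligned from layer $l+1$.
- (b) Each pair $(a_i,\zeta_i)$ is within distance $1$ of its solution of (12). For $i=*$, this is required only until $\tau_1$.
- (c) After $\tau_1$, we have $a_*>0$, $\zeta_*/(\sqrt{p\theta}\,a_*)\in[1/2,2]$ and $\zeta_*\le M$.

We show that this interval ends with $\zeta_*=M$.

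Lemma 10 gives $\|\xi\|\le Ck^{-2}$. Since $a_i'\ge0$, equation (13) gives
$$\|B_i-\bar B_i\|\lesssim k^{-2}\quad(i\ne*),\qquad \|B_*\|\lesssim\sqrt k+k^{-2}\varrho.\tag{14}$$
Hence $|B_i^\top\xi|\lesssim k^{-3/2}$ for $i\ne*$, and $|B_*^\top\xi|\lesssim k^{-3/2}(1+\varrho)$. It follows that $\|v\|\lesssim\sqrt M+\varrho^p$. Since $\|E\|\le CM^{-10p}$, also $\|Ev\|\le M^{-1}$.

By Lemma 11(2), the Grönwall factor for (12) is a power of $R$. The distances in (b) are therefore
$$\lesssim k^{-3/2}+M^{-1/3}=o(1).\tag{15}$$
After $\tau_1$, equation (13) gives $a_*'=\zeta_*^p$ and $(\zeta_*^2)'=(1+o(1))p\theta(a_*^2)'$. Together with Lemma 11(3), this yields
$$\zeta_*=(1+o(1))\sqrt{p\theta}\,a_*,\qquad a_*'\ge ca_*^p.\tag{16}$$
This improves the ratio in (c). It also bounds the time after $\tau_1$ by $CR^{-p-3}$, so $\tau_2$ is not reached. The added path length of $U_{\le l}$ is at most $C\int\|v\|\lesssim M$, so the orbit stays in the interior of $\mathcal B_l$.

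It remains to preserve alignment. Let $Z=U_{l+1}\sigma(\zeta)=z_{l+1}/\chi_{l-1}^p$, and let $\Theta$ be the matrix in (11). Then $Z'=\Theta(e_j+\xi)$.

A positive fraction of the reference pairs start in $[0,1]\times[1,2]$, and both coordinates of those pairs increase. With (14)–(16), this gives
$$\Theta_{jj}\approx\|\Theta\|\approx M+\varrho^{2p}.$$
Up to an error $O(\|E\|\|\Theta\|)$, the off-diagonal part of column $j$ of $\Theta$ is $\theta\sum_iB_if_i$, where $f_i=a_i\sigma'(\zeta_i)^2$. We estimate this sum in three parts.

- Let $\bar f_i$ be the same expression along (12). For $i\ne*$, both $\bar f_i$ and $\bar f_i'$ are $\lesssim1$ in absolute value and independent of $\bar B$. The supremum of $\|\sum_{i\ne*}\bar B_i\bar f_i\|$ is at most its initial value plus $\int\|\sum_{i\ne*}\bar B_i\bar f_i'\|$. Taking the conditional expectation and using Markov's inequality bounds it by $\lesssim\sqrt{kM}$.
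- Replacing $\bar B_i\bar f_i$ by $B_if_i$ for $i\ne*$ costs $\lesssim Mk^{-3/2}$. This uses (14), (15) and $\|\bar B\|\le C\sqrt M$.
- The term $i=*$ is $\lesssim(\sqrt k+k^{-2}\varrho)\varrho^{2p-1}\le(\sqrt k\,M^{-1/(2p)}+k^{-2})(M+\varrho^{2p})$.

Since $M\ge ck^{30p}$, we conclude that
$$Z_j'\approx M+\varrho^{2p},\qquad \|(Z^\perp)'\|\lesssim k^{-3/2}Z_j'.\tag{17}$$
Lemma 10 also gives $\|P_i'\|_F\le Ck^{-2}s_i'$ for $i\ge l+2$. The alignment ratios start at $\lesssim k^{-2}$, so they remain $\lesssim k^{-3/2}$. This improves (a). Thus the interval ends with $\zeta_*=M$.

*Step 3: the output during the race.* For $i\ge l+2$, Lemma 10 gives
$$(s_i^2)'=(2+o(1))\,p^{l+1-i}Z_j.\tag{18}$$
At $\tau=0$, we have $|Z_j|\lesssim k^3\sqrt M$ and $s_i\approx k^3$. For $M^{-1/3}\le\tau\le\tau_1$, integrating (17) and (18) gives $Z_j\approx M\tau$ and $s_i^2\approx M\tau^2$. By Lemma 10 and (10),
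$$F\approx\Lambda_l\,\tau^{p^{H-l}+S_l}\qquad(M^{-1/3}\le\tau\le\tau_1).\tag{19}$$
Note that $\tau_1\approx1$. After $\tau_1$, we have $Z_j=a_*\zeta_*^p+\widetilde O(M)$ and $(a_*^2)'=2a_*\zeta_*^p$. Therefore
$$s_i^2=(1+o(1))\,p^{l+1-i}a_*^2+\widetilde O(M).\tag{20}$$
Since $Z_j$ and $s_i$ increase, $Z_j\approx M+\varrho^{p+1}$ and $s_i^2\approx M+\varrho^2$. Hence, from $\tau_1$ until $\zeta_*=M$,
$$F\approx\Lambda_l\Big(1+\frac{\varrho^{p+1}}M\Big)^{p^{H-l}}\Big(1+\frac{\varrho^2}M\Big)^{S_l/2}.\tag{21}$$

*Step 4: passing to the next layer.* When $\zeta_*=M$, all $s_i$ with $i>l$ are $\approx M$, including $s_{l+1}=a_*$. Let $Q$ be the largest of $\|\zeta^\perp\|$ and the norms $\|P_i\|_F$ for $i>l$. Step 2 gives $Q\lesssim\sqrt{kM}+Mk^{-3/2}$. Thus $Q\le Q_0:=Mm^{-c}$ for a small constant $c$, chosen so that $Q_0\ge1$.

Continue while $Q\le2Q_0$, $\zeta_*\le M^3$, $U\in\mathcal B_l$, and the network is $m^{-c/2}$-aligned from layer $l$. Lemmata 9 and 10 give
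$$\frac{d(s_i^2)}{d(\zeta_*^2)}=(1+o(1))\frac{p^{l-i}}\theta.\tag{22}$$
Thus $s_i\approx\zeta_*$, and the alignment ratios are $\lesssim Q/\zeta_*\lesssim m^{-c}$. Applying the same lemmata with these ratios gives
$$\frac{dQ}{d\zeta_*}\lesssim\frac{Q^2}{\zeta_*^2}+\|E\|,\qquad \|\dot U_{\le l}\|_F\le C\dot\zeta_*.$$
The total increase of $Q$ is $\lesssim Q_0^2/M+M^3\sup\|E\|$, which is $o(Q_0)$ even with the logarithmic factors. The added path length is $O(M^3)$. The orbit therefore reaches $\zeta_*=M^3$, and (I$_l$) holds.

For $l=1$, we have $E=0$ everywhere. The restrictions $\zeta_*\le M^3$ and $U\in\mathcal B_1$ are then unnecessary, and this step continues until $F\to\infty$.

### C.3 Proof of Theorem 4

By (10), $\delta^LF(G)=o(1)$. Since $F\to\infty$ along the orbit, training converges to the point at which $F=m^{L\gamma}$.

*Part 1.* Let $\gamma<\gamma_l$. If this point precedes stage $l$, it lies in $\mathcal B_{l+1}$, and Lemma 9 applies. Otherwise, (19) and the monotonicity of $F$ place it in stage $l$, at a time $\tau\le m^{-c}$. By Step 1 and (13), each coordinate of $\zeta$ has then moved by $\lesssim m^{-c}+M^{-1/3}$. Since $\|\sigma(\zeta(G))\|\ge c\sqrt M$, the relative change of $h_l$ is $o(1)$.

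*Part 2.* Let $\gamma>\gamma_l$. By (19), the point comes after time $\tau_1$ of stage $l$. If it comes before Step 4 of that stage, (21) forces $\varrho\ge M^{1/(p+1)}$. Then
$$\sigma(\zeta_*)\ge cM^{p/(p+1)},\qquad \|\sigma(\zeta^\perp)\|\lesssim\sqrt M,$$
which proves the claim. At all later times, the network is $o(1)$-aligned from layer $l$ or from a lower layer, and Lemma 10 applies.

*Part 3.* Consider stage $1$, where $M=m$ and $L=(p+1)p^{H-1}+S_1$.

Let $\gamma<1/2$. Training ends before Step 4, at whose start $F\approx m^L$. The first-layer entries of $U$ are $\lesssim1$, except possibly $\zeta_*$ after $\tau_1$. In that case, (21) gives
$$1=\delta^LF\gtrsim(\delta\varrho)^{(p+1)p^{H-1}}(\delta\sqrt m)^{S_1}.$$
Since $S_1\ge1$, we obtain $\delta\varrho=o(1)$. Every first-layer weight is therefore $o(1)$.

Let $\gamma>1/2$. By (21), training ends after $\varrho$ has exceeded $m^{1/2+c}$ for some $c>0$. Equations (16), (20) and (22) give $s_i^2=(1+o(1))p^{1-i}\zeta_*^2$ for all $i\ge2$. By Steps 2 and 4, every entry off the path is $o(\zeta_*)$, and
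$$F=(1+o(1))\,\zeta_*^{p^H}\prod_{i\ge2}s_i^{p^{H+1-i}}.$$
Together with $\delta^LF=1$, this shows that $\delta U$ is entrywise within $o(1)$ of a balanced path. ∎

## References

- I. Bantzis, J. B. Simon and A. Jacot (2025). Saddle-to-saddle dynamics in deep ReLU networks: Low-rank bias in the first saddle escape. arXiv:2505.21722.
- L. Chizat and F. Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS.
- L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. NeurIPS.
- S. S. Du, X. Zhai, B. Póczos and A. Singh (2019). Gradient descent provably optimizes over-parameterized neural networks. ICLR.
- R. Ge, Y. Ren, X. Wang and M. Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. NeurIPS.
- M. Glasgow, D. Wu and J. Bruna (2025). Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
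- A. Jacot, F. Gabriel and C. Hongler (2018). Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS.
- A. Kumar and J. Haupt (2024). Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121.
- A. Kumar and J. Haupt (2025a). Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. JMLR 26. arXiv:2502.15952.
- A. Kumar and J. Haupt (2025b). Learning neural networks by neuron pursuit. arXiv:2509.12154.
- D. Kunin et al. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. NeurIPS.
- Z. Li, Y. Luo and K. Lyu (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR.
- T. Luo, Z.-Q. J. Xu, Z. Ma and Y. Zhang (2021). Phase diagram for two-layer ReLU neural networks at infinite-width limit. JMLR 22.
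- S. Mei, A. Montanari and P.-M. Nguyen (2018). A mean field view of the landscape of two-layer neural networks. PNAS 115.
- N. Razin, A. Maman and N. Cohen (2021). Implicit regularization in tensor factorization. ICML.
- D. Yarotsky, E. Golikov and Y. Gusev (2026a). Gradient flow through diagram expansions: Learning regimes and explicit solutions. arXiv:2602.04548.
- D. Yarotsky, E. Golikov and Y. Gusev (2026b). Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484.
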